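\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Geodesic Recovery by the Maximum Entropy Random Walk:\\
A Correction and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Rola's EntroPath paper, according to which the
rescaled free-energy dissimilarity of the maximum entropy random walk tends to
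squared geodesic distance whenever the graphs converge spectrally to a manifold.
As stated, the theorem is false: we give two counterexamples on the circle.
We then prove its conclusion, uniformly over all pairs of vertices and with an
explicit diffusion time, after replacing spectral convergence by local conditions
on the graph. The result covers Gaussian graphs on uniform random samples.
The proof rests on a Taylor expansion of a single step of the walk and on Jensen's
inequality. It needs no heat kernel or eigenfunction expansion, and neither
Varadhan's formula nor the Feynman--Kac formula. Separately, we show that the
original hypothesis does suffice if the two endpoints are averaged over small balls.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
EntroPath \cite{Rola} embeds a data graph using the negative logarithm of the
total weight of the $k$-step paths between two vertices. Its geometric
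justification is a theorem saying that this quantity, suitably rescaled,
converges to squared geodesic distance. The argument in \cite{Rola} first passes
from the graph to a Schr\"odinger heat kernel at a fixed time $t$. It then removes
the potential by the Feynman--Kac formula, applies Varadhan's formula
\cite{Varadhan} as $t\to0$, and extracts a diagonal sequence $t_n$.

The extraction makes two competing demands. The time $t_n$ must decrease slowly
enough for the fixed-time approximation to remain valid, yet quickly enough that
$t_n\log n\to0$, where $n$ is the number of vertices. Spectral convergence does
not reconcile them, and the statement itself fails. We therefore cannot give a
proof under the original hypothesis. What we give is a direct proof of the
original conclusion under corrected hypotheses, carried out on the graph itself.

\paragraph{Contributions.}
\begin{itemize}
\item We disprove the theorem as stated (Proposition~\ref{prop:false}). In one
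example, the rescaled dissimilarity diverges for every pair of vertices and every
admissible choice of times.
\item We give an elementary, self-contained proof of the same conclusion under
local hypotheses (Theorem~\ref{thm:main}). Both bounds come from one estimate on a
single step of the walk, and only one limit is taken.
\item We apply the theorem to Gaussian graphs (Proposition~\ref{prop:gauss}) and
show that its bandwidth condition is sharp (Remark~\ref{rem:sharp}).
\item Under the original hypothesis alone, we prove geodesic recovery between
shrinking balls (Proposition~\ref{prop:balls}).
\end{itemize}

\paragraph{Paper organisation.}
Notation is fixed in Section~\ref{sec:merw}. Section~\ref{sec:geo} contains the
counterexamples and the corrected statements, Section~\ref{sec:related} credits
earlier work, and Section~\ref{sec:conclusion} lists what is not covered.
Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proof}, and its hypotheses
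are checked on examples in Appendix~\ref{app:examples}.

\section{Maximum Entropy Random Walk}
\label{sec:merw}

\subsection{Setup and notation}
Throughout, $\M$ is a smooth, closed, connected Riemannian manifold of dimension
$p$, with distance $d$ and Laplace--Beltrami operator $\Delta$. The graph $G_n$ is
connected, has a set $X_n\subset\M$ of $n$ vertices, and carries symmetric weights
$A_n(z,w)\ge0$. Its degrees and Laplacian are
\[
 \deg(z)=\sum_w A_n(z,w),\qquad
 L_nf(z)=\sum_w A_n(z,w)\bigl(f(z)-f(w)\bigr).
\]
Write $\lambda$ for the largest eigenvalue of $A_n$ and $\psi>0$ for a
corresponding eigenvector. Suppressing the dependence on $n$, put
\[
 P=A_n/\lambda,\qquad \eps=\lambda^{-1/2}.
\]
One step of the walk takes time $\eps^2$, so $\eps$ plays the role of a bandwidth.

\subsection{Free-energy dissimilarity}
The maximum entropy random walk (MERW) \cite{Burda} has transition matrix
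$T(x,y)=P(x,y)\psi(y)/\psi(x)$. For $t>0$ and $k=\lfloor t\lambda\rfloor$, the
dissimilarity of \cite{Rola} is
\begin{equation}\label{eq:D}
 D^{(n)}_{xy}(t)=-\log\sqrt{T^k(x,y)\,T^k(y,x)}=-\log P^k(x,y).
\end{equation}
The second equality, observed in \cite{Rola}, holds because
$T^k(x,y)=P^k(x,y)\psi(y)/\psi(x)$ and $P$ is symmetric. From here on we work
with $P$.

\section{Geodesic Approximation}
\label{sec:geo}

\subsection{Spectral convergence is not sufficient}

\begin{assumption}[Spectral convergence \cite{Rola}]\label{ass:spec}
We have $\lambda\to\infty$, and there is an operator $H=-\Delta+V$ with
$V\in C(\M)$ such that, for each $\ell$, the $\ell$-th eigenvalue of
$H_n=\lambda I-A_n$ tends to that of $H$. The associated eigenvector, interpolated
to $\M$, tends in $L^2(\M)$ to the associated eigenfunction.
\end{assumption}

Call a sequence of times \emph{admissible} if $t_n\to0$ and
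$\lfloor t_n\lambda\rfloor\to\infty$. The main theorem of \cite{Rola} asserts that,
under Assumption~\ref{ass:spec}, some admissible sequence satisfies
\begin{equation}\label{eq:claim}
 4t_nD^{(n)}_{xy}(t_n)\longrightarrow d(x,y)^2
 \qquad\text{for each pair of sample points }x\ne y.
\end{equation}

To test this, let $X_n$ consist of the multiples of $2\pi/n$ in $\M=\R/2\pi\Z$.
We let $n$ run through powers of two, so that the samples are nested. With $S$ the
cyclic shift on $X_n$, set
\begin{equation}\label{eq:family}
 P=\Bigl(\frac{2I+S+S^{-1}}4\Bigr)^{m}\bigl((1-\delta)I+\delta S^{n/2}\bigr),
 \qquad \lambda=\frac{n^2}{\pi^2m},\qquad A_n=\lambda P.
\end{equation}
This is a binomial kernel, with a jump to the antipode of probability $\delta$.
It is symmetric, stochastic and irreducible, so $\lambda$ is indeed the largest
eigenvalue of $A_n$.

\begin{proposition}[Counterexamples]\label{prop:false}
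Both of the following choices in \eqref{eq:family} satisfy
Assumption~\ref{ass:spec} with $V=0$.
\begin{enumerate}
\item[(i)] Let $m=\lfloor n^2/\sqrt{\log n}\rfloor$ and $\delta=0$. Then
$\min_{x,y}4t_nD^{(n)}_{xy}(t_n)\to\infty$ for every admissible sequence.
\item[(ii)] Let $m=1$ and $\delta=n^{-3}$. Then no admissible sequence satisfies
\eqref{eq:claim} for both of the pairs $(0,\pi)$ and $(0,\pi/4)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The eigenvectors of $P$ are the sampled Fourier modes of frequency
$-n/2<\ell\le n/2$, with eigenvalues
\[
 \nu_\ell=\cos^{2m}(\pi\ell/n)\,\bigl(1-\delta+(-1)^\ell\delta\bigr).
\]
The eigenvalues of $H_n$ are therefore
$\lambda(1-\cos^{2m}(\pi\ell/n))+O(\lambda\delta)$. In both cases
$\lambda\to\infty$ and $\lambda\delta\to0$. The first term increases with $|\ell|$
and tends to $\ell^2$ for fixed $\ell$, so Assumption~\ref{ass:spec} holds.

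Since $\cos a\le e^{-a^2/2}$ for $|a|\le\pi/2$, we have
$0\le\nu_\ell\le e^{-\ell^2/\lambda}$, and hence
\[
 P^k(x,y)\le\frac1n\sum_{\ell\in\Z}e^{-k\ell^2/\lambda}
 \le\frac{1+\sqrt{\pi\lambda/k}}n.
\]
Along an admissible sequence, eventually $\lambda/k\le2/t_n$. Thus, uniformly in
$x,y$,
\begin{equation}\label{eq:floor}
 4t_nD^{(n)}_{xy}(t_n)\ge4t_n\log n-o(1).
\end{equation}
In case (i), $t_n\ge1/\lambda\sim\pi^2/\sqrt{\log n}$, so the right-hand side
diverges.

In case (ii), $P(0,\pi)\ge\delta/2$ and
$P^{k-1}(0,0)=\frac1n\sum_\ell\nu_\ell^{k-1}\ge\frac1n$. It follows that
$D^{(n)}_{0\pi}(t_n)\le\log(2n^4)\le5\log n$. If \eqref{eq:claim} holds for
$(0,\pi)$, then $\liminf4t_n\log n\ge\pi^2/5>(\pi/4)^2$. By \eqref{eq:floor} it
then fails for $(0,\pi/4)$.
\end{proof}

\begin{remark}[The centred limit]
In both examples, dominated convergence of the Fourier series shows that
$\frac n{2\pi}P^{\lfloor t\lambda\rfloor}$ tends uniformly to the heat kernel for
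each fixed $t$. So even uniform heat-kernel convergence does not imply
\eqref{eq:claim}. For the same reason, the iterated limit for the centred
dissimilarity $D^{(n)}-\log(n/2\pi)$ holds in these examples. It is therefore not
equivalent to \eqref{eq:claim}, contrary to a remark in \cite{Rola}.
\end{remark}

\subsection{Recovery under local convergence}

The two obstructions are a bandwidth that shrinks too slowly and long edges that
are too faint to affect the spectrum. The following hypothesis excludes both. It
replaces Assumption~\ref{ass:spec}, and each of its conditions concerns a single
step of the walk.

\begin{assumption}[Local convergence]\label{ass:local}
There are constants $c,C>0$ for which the following hold, the inequalities for all
large $n$ and all $z,w\in X_n$.
\begin{enumerate}
\item[(L1)] \emph{Consistency.} $|\lambda-\deg(z)|\le C$, and
$\max_{X_n}|L_nf+\Delta f|\to0$ for each $f\in C^\infty(\M)$.
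\item[(L2)] \emph{Short steps.} $\sum_{v}P(z,v)\,e^{d(z,v)/\eps}\le C$.
\item[(L3)] \emph{Connectivity.} Every point of $\M$ is within $c\eps$ of a
vertex, and $P(z,w)\ge n^{-C}$ whenever $d(z,w)\le3c\eps$, including when $z=w$.
\item[(L4)] \emph{Bandwidth.} $\eps\log n\to0$.
\end{enumerate}
\end{assumption}

Condition (L1) is the pointwise counterpart of Assumption~\ref{ass:spec}: it says
that $H_n=L_n+(\lambda-\deg)$ acts as $-\Delta$ plus a bounded potential. The
potential need not converge.

\begin{theorem}[Geodesic recovery for MERW]\label{thm:main}
Under Assumption~\ref{ass:local}, the sequence $t_n=\lambda^{-2/5}(\log n)^{-1/5}$
is admissible and
\[
 \boxed{\ \lim_{n\to\infty}\ \max_{x,y\in X_n}
 \bigl|\,4t_nD^{(n)}_{xy}(t_n)-d(x,y)^2\bigr|=0.\ }
\]
The same holds for every sequence with $t_n/\eps\to\infty$ and
$t_n^4\,\eps^{-3}\log n\to0$.
\end{theorem}

\begin{proof}[Proof sketch]
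The complete argument is in Appendix~\ref{app:proof}. Let $r$ be the distance to
$y$, rounded off near $y$, and let $d_0=d(x,y)$.

\textbf{Steps 1 and 2 (One step).} A step has variance about $2\eps^2$ in each
direction. By Taylor expansion, applying $P$ multiplies $e^{\beta r/t}$ by at most
about $e^{\beta^2\eps^2/t^2}$ when $\beta\ge0$.

\textbf{Step 3 (Lower bound).} Iterating $k$ times gives
$tD\ge\beta d_0-\beta^2-o(1)$, and we take $\beta=d_0/2$.

\textbf{Step 4 (Upper bound).} Tilt each step towards $y$ with strength $\alpha/t$,
where $\alpha$ is slightly above $d_0/2$. The same expansion shows that this costs
entropy about $\alpha^2/t$ and brings the walk very close to $y$. Reaching $y$
exactly costs a further $o(1/t)$. Jensen's inequality then gives
$tD\le\alpha^2+o(1)$.
\end{proof}

\begin{proposition}[Gaussian graphs]\label{prop:gauss}
Let $\M$ be isometrically embedded in Euclidean space, and let $X_n$ consist of the
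first $n$ terms of an i.i.d.\ uniform sequence on $\M$. Put
\[
 A_n(z,w)=\frac{\vol\M}{n\sigma^2}\,g_\sigma(z,w),\qquad
 g_\sigma(z,w)=(4\pi\sigma^2)^{-p/2}e^{-\|z-w\|^2/4\sigma^2},
\]
where $\sigma=\sigma_n$ satisfies $\sigma\log n\to0$ and
$n\sigma^{2p+4}/\log n\to\infty$. Then the conclusion of Theorem~\ref{thm:main}
holds almost surely.
\end{proposition}

The prefactor in $A_n$ does not affect $P$; it only fixes the unit of time.

\begin{remark}[Sharpness]\label{rem:sharp}
Example (i) satisfies all of Assumption~\ref{ass:local} except (L4), and example
(ii) satisfies all of it except (L2). Neither condition can therefore be dropped,
even if Assumption~\ref{ass:spec} is added. Moreover, Theorem~\ref{thm:main} fails
if (L4) is weakened to $\eps\log n=O(1)$. These claims and
Proposition~\ref{prop:gauss} are proved in Appendix~\ref{app:examples}.
\end{remark}

\subsection{Recovery between balls under spectral convergence}

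One can also keep Assumption~\ref{ass:spec} and weaken the conclusion. The
interpolation is left unspecified in \cite{Rola}. We take it to be any linear
isometry $J_n:\ell^2(X_n)\to L^2(\M)$, such as the map sending each vertex to the
normalised indicator of its Voronoi cell. With $b_{x,t}$ the indicator of the ball
of radius $t$ about $x$, define
\[
 U_{n,t}=J_nP^{\lfloor t\lambda\rfloor}J_n^*,\qquad
 \overline D^{(n)}_{xy}(t)=-\log\ip{b_{x,t}}{U_{n,t}\,b_{y,t}}.
\]

\begin{proposition}[Averaged recovery]\label{prop:balls}
Under Assumption~\ref{ass:spec}, there is an admissible sequence for which
$4t_n\overline D^{(n)}_{xy}(t_n)\to d(x,y)^2$ uniformly in $x,y\in\M$.
\end{proposition}

\begin{proof}
Unlike Theorem~\ref{thm:main}, this statement relies on Varadhan's formula: the
kernel $K_t$ of $e^{t\Delta}$ satisfies $-4t\log K_t\to d^2$ uniformly on
$\M\times\M$ as $t\to0$ \cite{Varadhan}, \cite[Section~5.2]{Hsu}. As in
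\cite{Rola}, the Feynman--Kac formula places the kernel of $e^{-tH}$ between
$e^{-t\|V\|_\infty}K_t$ and $e^{t\|V\|_\infty}K_t$. Balls of radius $t$ have volume
comparable to $t^p$, so
\begin{equation}\label{eq:balls}
 -4t\log\ip{b_{x,t}}{e^{-tH}b_{y,t}}\to d(x,y)^2\quad\text{uniformly as }t\to0.
\end{equation}

Fix a small $t$. Let $(\mu_n,\phi_n)$ be the $\ell$-th eigenpair of $H_n$, so that
$(\mu_n,J_n\phi_n)$ tends to the $\ell$-th eigenpair $(\mu,u)$ of $H$. Then
\[
 U_{n,t}J_n\phi_n=(1-\mu_n/\lambda)^{\lfloor t\lambda\rfloor}J_n\phi_n
 \to e^{-t\mu}u.
\]
Since $\|U_{n,t}\|\le1$ and the eigenfunctions span a dense subspace,
$U_{n,t}\to e^{-tH}$ strongly. The convergence is uniform on the compact set
$\{b_{y,t}:y\in\M\}\subset L^2(\M)$.

For each large integer $q$, choose $n_q>n_{q-1}$ so that two things hold for
$n\ge n_q$ and $t=1/q$: we have $\lambda\ge q^2$, and $\overline D^{(n)}_{xy}(t)$ is
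within $1$ of $-\log\ip{b_{x,t}}{e^{-tH}b_{y,t}}$ for all $x,y$. Set $t_n=1/q$ for
$n_q\le n<n_{q+1}$ and apply \eqref{eq:balls}.
\end{proof}

The diagonal argument is valid here because no term of size $\log n$ has to be
absorbed.

\section{Related Work}
\label{sec:related}

\paragraph{Varadhan formulas on graphs.}
The dissimilarity \eqref{eq:D} and the limit \eqref{eq:claim} are taken from Rola
\cite{Rola}. The closest earlier result we know is due to Hashimoto, Alvarez-Melis
and Jaakkola \cite[Corollary~5]{HAJ}. They recover squared distances from the log
transition probabilities of a simple random walk, after subtracting an offset that
depends on $n$. Their proof combines a diffusion limit, equicontinuity of the
rescaled transition probabilities and Varadhan's formula.
Theorem~\ref{thm:main} has no offset and uses none of these inputs.
Proposition~\ref{prop:balls} follows the two-limit scheme of \cite{HAJ,Rola}.
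Replacing endpoints by sets is also an established device, used for hitting times
in \cite{HSJ} and for diffusion semigroups in \cite{HR}.

\paragraph{Convergence of graph operators.}
Pointwise consistency of graph Laplacians, as in (L1), is classical \cite{CL,HAL}.
Dunson, Wu and Wu \cite{DWW} approximate the heat kernel from samples, and Cheng and
Wu \cite{CW} approximate the heat semigroup by powers of a transition matrix.
Additive errors polynomial in $1/n$ do not directly give \eqref{eq:claim}, because
$e^{-d(x,y)^2/4t_n}$ is smaller than every power of $1/n$ when $t_n\log n\to0$.

\paragraph{Large deviations.}
The tools in our proof are standard. Step~3 is Chernoff's exponential bound, in the
weighted form familiar from Davies' heat-kernel estimates \cite{Davies}. Step~4
combines Cram\'er's tilting with the relative-entropy method of Dupuis and Ellis
\cite{DE}, which Dupuis and Johnson \cite{DJ} applied to moderate deviations.
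Related control arguments bound the transition densities of diffusions
\cite{Sheu}. The exponential drift estimate is of Hajek's type \cite{Hajek}, and
following a geodesic by nearby sample points comes from the analysis of Isomap
\cite{BSLT}. Large deviation principles for geodesic random walks are proved in
\cite{KRV,Versendaal}. Our contribution is to arrange these tools so that they
estimate a single entry of $P^k$ without a local limit theorem.

\section{Conclusion}
\label{sec:conclusion}

Spectral convergence determines the weight of paths between balls, but it does not
control the free-energy dissimilarity between individual vertices at vanishing
times. Local information about one step of the walk does control it, and yields
geodesic recovery by an elementary argument.

\paragraph{Limitations and future work.}
Assumption~\ref{ass:local} does not follow from Assumption~\ref{ass:spec}; by
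Proposition~\ref{prop:false}, no sufficient hypothesis can. We do not claim that the
range of times in Theorem~\ref{thm:main} is optimal. The theorem does not cover
unnormalised fixed-bandwidth Gaussian graphs on non-uniform samples, for which
$\lambda-\deg$ is unbounded. We also make no claim about the graphs with a fixed
number of neighbours used in the experiments of \cite{Rola}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Write $t=t_n$ and $s=t/\eps$. The conditions on $t_n$ say that
\begin{equation}\label{eq:s}
 s\to\infty,\qquad s^4\eps\log n\to0.
\end{equation}
The explicit choice of $t_n$ has $s=(\eps\log n)^{-1/5}$, which satisfies
\eqref{eq:s} by (L4). We use three scales, all tending to zero:
\[
 t=s\eps,\qquad \rho=s^2\eps,\qquad R=s^3\eps.
\]
The depth $k=\lfloor s/\eps\rfloor$ tends to infinity, so the sequence is
admissible, and $tk/s^2\to1$. All constants and error terms below are uniform in
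the vertices involved, and $C$ may change from line to line.

\subsection{Step 1 --- Moments of one step}

For vertices $z,w$, choose $\xi=\xi(z,w)\in T_z\M$ with $\exp_z\xi=w$ and
$|\xi|=d(z,w)$. Write $E_z[h]=\sum_wP(z,w)h(w)$. By (L1) and (L2),
\begin{equation}\label{eq:tails}
 E_z[1]=1+O(\eps^2),\qquad
 E_z\bigl[|\xi|^je^{|\xi|/(2\eps)}\bigr]=O(\eps^j)\quad(j=2,3).
\end{equation}

\begin{lemma}[Mean and variance]\label{lem:moments}
Uniformly over $u\in T_z\M$ with $|u|\le1$,
\[
 E_z[\ip u\xi]=O(\eps^2),\qquad E_z[\ip u\xi^2]=\eps^2\bigl(2|u|^2+o(1)\bigr).
\]
\end{lemma}

\begin{proof}
Fix finitely many smooth functions $f_a$ whose gradients span every tangent space.
By compactness, $u=\nabla f(z)$ for some $f=\sum_ac_a(f_a-f_a(z))$ with bounded
coefficients. Then
\[
 f(w)=\ip u\xi+O(|\xi|^2),\qquad f(w)^2=\ip u\xi^2+O(|\xi|^3).
\]
Both $f$ and $f^2$ vanish at $z$, and both are bounded linear combinations of the
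fixed functions $1$, $f_a$, $f_af_b$. For $h=f$ and $h=f^2$, condition (L1) therefore
gives $E_z[h]=-\eps^2L_nh(z)=\eps^2(\Delta h(z)+o(1))$. Now use
$\Delta f(z)=O(1)$, $\Delta(f^2)(z)=2|u|^2$ and \eqref{eq:tails}.
\end{proof}

\subsection{Step 2 --- The exponential estimate}

Fix vertices $x,y$, and put
\[
 d_0=d(x,y),\qquad r(z)=\sqrt{d(z,y)^2+\rho^2},\qquad
 \kappa(z)=1-\frac{\rho^2}{r(z)^2}\in[0,1].
\]

\begin{lemma}[One-step estimate]\label{lem:step}
There are numbers $Y(z,w)\ge(r(w)-r(z))/t$ such that
$\Lambda_z(\beta)=\log E_z[e^{\beta Y}]$ satisfies, uniformly for $\beta$ in bounded
subsets of $\R$,
\[
 s^2\Lambda_z(\beta)=\kappa(z)\beta^2+o(1),\qquad
 s^2\Lambda_z'(\beta)=2\kappa(z)\beta+o(1).
\]
\end{lemma}

\begin{proof}
Let $\zeta=\xi(z,y)$. We first check the standard inequality
\begin{equation}\label{eq:semi}
 d(w,y)^2\le d(z,y)^2-2\ip\zeta\xi+C|\xi|^2,
\end{equation}
which holds even on the cut locus. Let $\xi_a$ be the parallel transport of $\xi$
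along $\gamma(a)=\exp_z(a\zeta)$, $0\le a\le1$. The curve
$a\mapsto\exp_{\gamma(a)}((1-a)\xi_a)$ joins $w$ to $y$, so the integral of its
squared speed is at least $d(w,y)^2$. This integral is a smooth function of
$(z,\zeta,\xi)$. At $\xi=0$ it equals $|\zeta|^2$, and its gradient in $\xi$ is
$-2\zeta$ by the first variation formula. Taylor's theorem on the compact set
$|\zeta|,|\xi|\le\diam\M$ gives \eqref{eq:semi}.

Put $u=\zeta/r(z)$, so that $|u|^2=\kappa(z)$. By \eqref{eq:semi},
\[
 r(w)-r(z)\le\frac{r(w)^2-r(z)^2}{2r(z)}\le-\ip u\xi+\frac{C|\xi|^2}\rho.
\]
Define $Y$ by $tY=\max\{r(w)-r(z),\,-\ip u\xi\}$. Then
$tY=-\ip u\xi+O(|\xi|^2/\rho)$, and $|tY|\le|\xi|$ because $r$ is $1$-Lipschitz.
Lemma~\ref{lem:moments} and \eqref{eq:tails} give
\begin{align*}
 E_z[1]&=1+o(s^{-2}), & E_z[Y]&=O\bigl(\eps^2/(\rho t)\bigr)=O(s^{-3}),\\
 E_z[Y^2]&=\bigl(2\kappa(z)+o(1)\bigr)s^{-2}, &
 E_z\bigl[|Y|^3e^{|\beta Y|}\bigr]&=O(s^{-3}).
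\end{align*}
Expanding the exponential, we obtain
\[
 E_z[e^{\beta Y}]=1+\bigl(\kappa(z)\beta^2+o(1)\bigr)s^{-2},\qquad
 E_z[Ye^{\beta Y}]=\bigl(2\kappa(z)\beta+o(1)\bigr)s^{-2},
\]
and both claims follow.
\end{proof}

\subsection{Step 3 --- Lower bound on the dissimilarity}

Take $\beta=d_0/2$ and $h=e^{\beta r/t}$. Lemma~\ref{lem:step} gives
$Ph\le e^{(\beta^2+o(1))/s^2}h$ at every vertex. Hence
\[
 P^k(y,x)\,h(x)\le(P^kh)(y)\le e^{k(\beta^2+o(1))/s^2}\,h(y).
\]
Take logarithms and multiply by $t$. Since $r(x)-r(y)\ge d_0-\rho$ and
$tk/s^2\to1$,
\begin{equation}\label{eq:lower}
 tD^{(n)}_{xy}(t)\ge\beta(d_0-\rho)-\beta^2-o(1)=d_0^2/4-o(1).
\end{equation}

\subsection{Step 4 --- Upper bound on the dissimilarity}

Fix $\eta\in(0,1)$, on which constants may now depend, and put $\alpha=d_0/2+\eta$.
Define the stochastic matrix $Q$ and the free energies $F_j$ by
\[
 Q(z,w)=P(z,w)\,e^{-\alpha Y(z,w)-\Lambda_z(-\alpha)},\qquad
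 F_j(z)=-\log P^j(z,y).
\]
Split $k=m+l$ with $l=\lceil\diam\M/(c\eps)\rceil+1$. Since $l=o(k)$, we still have
$tm/s^2\to1$.

\paragraph{The last $l$ steps.}
Cut a minimising geodesic from a vertex $z$ to $y$ into
$\lceil d(z,y)/(c\eps)\rceil$ equal pieces, and move each division point to a nearest
vertex. Adding one loop if necessary gives a walk from $z$ to $y$ of length $q\le l$,
with $l-q=2j$ even and $q\le d(z,y)/(c\eps)+2$. By (L3), $P^q(z,y)\ge n^{-Cq}$.
Symmetry, Cauchy--Schwarz and \eqref{eq:tails} give, for large $n$,
\[
 P^{2j}(y,y)=\sum_wP^j(y,w)^2\ge\frac1n\Bigl(\sum_wP^j(y,w)\Bigr)^2
 \ge\frac{(1-C\eps^2)^{l}}n\ge\frac1{2n}.
\]
Multiplying the two bounds and using $r\ge\eps$, we get
\begin{equation}\label{eq:land}
 F_l(z)\le\frac{C\log n}\eps\,r(z)\qquad\text{for all }z\in X_n.
\end{equation}

\paragraph{The cost of tilting.}
For $j\ge l$, Jensen's inequality gives
\begin{align*}
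 F_{j+1}(z)&=-\log\sum_wQ(z,w)\,e^{\alpha Y(z,w)+\Lambda_z(-\alpha)-F_j(w)}\\
 &\le-\alpha\Lambda_z'(-\alpha)-\Lambda_z(-\alpha)+(QF_j)(z).
\end{align*}
By Lemma~\ref{lem:step}, the first two terms sum to
$(\kappa(z)\alpha^2+o(1))/s^2$. Iterating $m$ times and inserting \eqref{eq:land},
\begin{equation}\label{eq:entropy}
 tD^{(n)}_{xy}(t)=tF_k(x)\le\alpha^2+o(1)+Cs(\log n)\,(Q^mr)(x).
\end{equation}

\paragraph{The tilted walk ends near $y$.}
Let $W=e^{\eta(r-R)/t}$. Since $\alpha^2-(\alpha-\eta)^2=\eta(d_0+\eta)$,
Lemma~\ref{lem:step} gives
\[
 \frac{(QW)(z)}{W(z)}\le e^{\Lambda_z(\eta-\alpha)-\Lambda_z(-\alpha)}
 =\exp\Bigl(-\frac{\kappa(z)\,\eta(d_0+\eta)+o(1)}{s^2}\Bigr).
\]
Where $r\ge R$ we have $\kappa\ge1-s^{-2}$, so for large $n$ this ratio is at most
$\theta=e^{-\eta(d_0+\eta/2)/s^2}$. Elsewhere $W\le1$ and the ratio is at most $2$.
Thus $QW\le\theta W+2$ at every vertex. As $r(x)\le d_0+R$,
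\[
 (Q^mW)(x)\le\theta^me^{\eta d_0/t}+\frac2{1-\theta}\le1+Cs^2,
\]
where we used $tm/s^2\to1$. Finally, $r\le R+tW/\eta$, and so
$(Q^mr)(x)\le Cs^3\eps$.

The last term of \eqref{eq:entropy} is therefore at most $Cs^4\eps\log n$, which
tends to zero by \eqref{eq:s}. Together with \eqref{eq:lower}, this shows that
\[
 d_0^2-o(1)\le4tD^{(n)}_{xy}(t)\le(d_0+2\eta)^2+o(1)
\]
uniformly in $x,y$. Since $\eta$ is arbitrary and $d_0\le\diam\M$, the theorem
follows. \qed

\section{Verification of the Examples}
\label{app:examples}

\subsection{Proof of Proposition~\ref{prop:gauss}}

We use the classical expansion of the Gaussian kernel \cite[Appendix~B]{CL} (see
also \cite[Lemma~2.1]{CW}). For smooth $f$, uniformly in $z\in\M$,
\[
 \int_\M g_\sigma(z,w)\,dw=1+O(\sigma^2),\qquad
 \int_\M g_\sigma(z,w)\bigl(f(w)-f(z)\bigr)\,dw=\sigma^2\Delta f(z)+o(\sigma^2).
\]
Conditionally on a vertex $z$, both $\deg(z)$ and $L_nf(z)$ are averages of $n$
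independent terms of size $O(\sigma^{-p-2})$, one of them deterministic. Apply
Hoeffding's inequality, a union bound over $z$ and the Borel--Cantelli lemma. Almost
surely, these averages differ from the corresponding integrals by
$O(\sigma^{-p-2}\sqrt{(\log n)/n})=o(1)$, uniformly in $z$.

Thus $\deg=\sigma^{-2}+O(1)$ and $L_nf=-\Delta f+o(1)$. Since $\lambda$ lies between
the smallest and largest degree, $\lambda-\deg=O(1)$ and $\eps\sim\sigma$. This gives
(L4). It also gives (L1) for the finitely many functions $f_a$, $f_af_b$ of
Lemma~\ref{lem:moments}, which are the only ones used in Appendix~\ref{app:proof}.

Next, $d(z,w)\le C\|z-w\|$ on $\M$, so $g_\sigma e^{d/\eps}\le Cg_{2\sigma}$.
Condition (L2) therefore follows from the degree estimate at bandwidth $2\sigma$.

For (L3), take $c=1$. If $d(z,w)\le3\eps$, then
$P(z,w)\ge1/(Cn\sigma^p)\ge1/n$ for large $n$. Cover $\M$ by $O(\sigma^{-p})$ balls
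of radius $\sigma/4$. Each misses the sample with probability at most
$e^{-n\sigma^p/C}$. By Borel--Cantelli, almost surely all of them contain a vertex
for large $n$, and then every point of $\M$ is within $\eps$ of a vertex. \qed

\subsection{Proof of Remark~\ref{rem:sharp}}

When $\delta=0$, a step of \eqref{eq:family} is a sum of $2m$ independent symmetric
terms $\pm\pi/n$, taken modulo $2\pi$. The sum has mean zero and variance $2\eps^2$,
and the left-hand side of (L2) is at most $2\cosh^{2m}(m^{-1/2})\le2e$. Taylor's
theorem then gives (L1). With $c=1$, the binomial weights in (L3) are at least a
constant times $m^{-1/2}$, by Stirling's formula. So example (i) satisfies
(L1)--(L3). In example (ii), the antipodal jumps change $L_nf$ by
$O(\lambda\delta)=o(1)$ and multiply the local weights by $1-\delta$. Hence (L1) and
(L3) persist, and (L4) holds because $\eps=\pi/n$.

For the last claim, keep the same vertices and let $P(z,\cdot)$ be uniform on the
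$2b+1$ vertices nearest to $z$, where $b=\lfloor n/\log n\rfloor$. Put
$A_n=\lambda P$, choosing $\lambda$ so that a step has variance $2/\lambda$. Then
$\eps\asymp1/\log n$, steps are symmetric and of length $O(\eps)$, and (L1)--(L3)
hold as before. Every entry of $P^k$ with $k\ge1$ is at most $1/(2b+1)$, so
$D^{(n)}_{xy}\ge\frac12\log n$ for large $n$.

If \eqref{eq:claim} holds for $(0,\pi)$, then eventually $P^k(0,\pi)>0$. This forces
$k\ge n/(2b)$, and so $t_n\ge k/\lambda\ge c'/\log n$ for a constant $c'>0$. Hence
$4t_nD^{(n)}_{xy}(t_n)\ge2c'$ for all pairs, and \eqref{eq:claim} fails whenever
$0<d(x,y)^2<2c'$. \qed

\end{document}
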